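\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{When Does Label Smoothing Accelerate Neural Collapse?\\ The Joint Hessian at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label smoothing has been observed to speed up neural collapse. Guo et al.\ explained this in the unconstrained feature model by showing that the two partial Hessians of the data term have a condition number that decreases with smoothing. Gradient descent, however, is governed by the joint Hessian of the regularized objective. We determine its entire spectrum, for any number of linear layers, any penalties and any smoothing parameter. In the original model this gives the exact convergence rate from almost every initialization, and a necessary and sufficient condition for smoothing to improve that rate. With $K$ classes the gain can be of order $K/\log K$. Under weak weight decay, smoothing worsens the true condition number, yet it reduces the time to fit the data from polynomial to logarithmic in the inverse accuracy. In deeper models it changes the landscape itself. Over an explicit range of penalties, collapse is a strict saddle under cross-entropy and, up to rotations, the unique global minimizer under label smoothing.
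\end{abstract}

\section{Introduction}

Label smoothing \citep{szegedy} moves a fraction $\delta$ of each one-hot target to the uniform distribution. \citet{guo} report that networks trained in this way approach neural collapse sooner than networks trained with plain cross-entropy. This paper determines when, and by how much, that is true in the unconstrained feature model.

\medskip\noindent{\bf Background and Related Work}

Neural collapse \citep{papyan} refers to three properties of a classifier late in training. The features of each class concentrate at one point (NC1), these points form a simplex equiangular tight frame (NC2), and the classifier aligns with them (NC3). It is usually studied in the unconstrained feature model (UFM), where the features are free variables \citep{mixon}. In this model the global minimizers are collapsed and the other critical points are strict saddles \citep{zhu,zhou}. \citet{wang} prove an error bound and deduce linear convergence of gradient descent. Comparing two losses also requires a lower bound on the error.

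The closest work is \citet{guo}. Their Theorem 4.1 gives the minimizers in closed form. Their main result, Theorem 4.2, concerns the Hessian of the data term in the classifier with the features fixed, or in the features with the classifier fixed. Both have condition number $Kp_t$, where $p_t$ is the optimal probability of the target class. This leaves out the cross terms, the bias and the penalties. The predicted improvement is about five percent at $\delta=0.05$.

With further linear layers, collapse remains optimal for the squared loss \citep{dang}. For cross-entropy, \citet{gkb} show that it is in general not globally optimal, although its Hessian has no negative eigenvalue when weight decay is small enough. \citet{gka} compute layer-wise Hessians of the deep UFM and, for the squared loss, the joint Hessian of the weights to leading order in the weight decay. \citet{ladewig} study Hessian spectra of regularized deep linear networks. \citet{gkt} consider unregularized cross-entropy flow from Hadamard initializations, with $K$ a power of two, and find the logit scale above which the collapsed direction is stable. The case $\delta=0$ of our stability threshold is the counterpart of theirs for the regularized objective and arbitrary perturbations.

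\medskip\noindent{\bf Our Contributions}
\begin{enumerate}
\item We find every eigenvalue of the joint Hessian at collapse, at every depth (Theorem~\ref{th:hess}). In the original model, $Kp_t$ is a lower bound for the true condition number and can be smaller than it by an arbitrarily large factor (Corollary~\ref{cor:two}).
\item We give an explicit condition under which collapse is globally optimal at any depth (Theorem~\ref{th:global}). Smoothing can turn collapse from a strict saddle into the global minimizer (Corollary~\ref{cor:deep}).
\item We prove matching upper and lower bounds on the convergence rate, valid in the original model from almost every initialization (Theorem~\ref{th:rate}).
\item We separate the two losses by bounds that are uniform in time and in small weight decay (Theorem~\ref{th:weak}).
\end{enumerate}

\section{Preliminaries}

\subsection{The Problem Setup}

There are $K\ge4$ classes with $n$ samples each, $N=nK$, and the width is $d\ge K$. Let $Y\in\R^{K\times N}$ be the one-hot label matrix. Put $E=Y/\sqrt n$, so that $EE^\top=I$. Let $\Pi=I-\one\one^\top/K$ be the projection onto $V=\one^\perp\subset\R^K$. Norms are Euclidean or Frobenius unless marked otherwise.

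The model has $L\ge2$ factors, $X_1\in\R^{K\times d}$, $X_2,\dots,X_{L-1}\in\R^{d\times d}$ and $X_L\in\R^{d\times N}$, and a bias $b\in\R^K$. We write $\theta$ for all the parameters. The centered logits are
\[
Z=\Pi\,(X_1\cdots X_L+b\one^\top).
\]
The model of \citet{guo} is the case $L=2$, with classifier $W=X_1^\top$ and features $H=X_2$. With $\bar Z=ZY^\top/n$, we measure NC2 by
\[
NC_2=\Big\|\frac{\bar Z\Pi}{\|\bar Z\Pi\|}-\frac{\Pi}{\sqrt{K-1}}\Big\|\qquad(0/0:=0).
\]
This is their metric after removing the mean classifier vector, which does not affect predictions.

\subsection{Training Losses}

For $\delta\in[0,1)$, the target of class $k$ is $(1-\delta)e_k+\delta\one/K$. Let $f(Z)$ be the average over the samples of $\mathrm{KL}(\text{target}\,\|\,\text{softmax of the logits})$. It differs from the smoothed cross-entropy by a constant, and $\delta=0$ is plain cross-entropy. The objective is
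\begin{equation}\label{eq:obj}
\cL(\theta)=f(Z)+\sum_{j=1}^L\frac{\lambda_j}{2}\|X_j\|^2+\frac{\lambda_b}{2}\|b\|^2 ,
\end{equation}
with positive penalties. We write $\bar\lambda=(\lambda_1\cdots\lambda_L)^{1/L}$ and $\lambda_*=\min\{\lambda_1,\dots,\lambda_L,\lambda_b\}$.

\section{Theoretical Analysis}

\subsection{Collapsed Points of the Unconstrained Feature Model}

For $a>0$, put $\sigma=a\sqrt n$ and $c=\bar\lambda\sigma^{2/L}$. The set $\cO_a$ of \emph{collapsed points} of scale $a$ is defined by
\[
b=0,\qquad \sqrt{\lambda_j}\,X_j=\sqrt c\,U_{j-1}U_j^\top\quad(1\le j\le L),
\]
where each $U_j$ has $K-1$ orthonormal columns, $U_0U_0^\top=\Pi$ and $U_L=E^\top U_0$. It is a single orbit of the group $O(d)^{L-1}$ of orthogonal changes of hidden bases, which preserves $\cL$.

On $\cO_a$ we have $Z=a\Pi Y$. The prediction for class $k$ is $(1-s)e_k+s\one/K$, where
\[
s=\frac{K}{e^a+K-1}.
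\]
Hence $\nabla f=-\frac{s-\delta}{K\sqrt n}\Pi E$. Substituting into $\nabla\cL$ shows that the points of $\cO_a$ are critical exactly when $\nabla f=-(c/\sigma)\Pi E$, that is, when
\begin{equation}\label{eq:crit}
(s-\delta)\,a=K\bar\lambda\,(na^2)^{1/L}.
\end{equation}
For $L=2$ this says $s=\delta+s_0$ with $s_0=\sqrt{KN\lambda_1\lambda_2}$. When $L=2$ we assume $\delta+s_0<1$, as \citet{guo} do.

At a solution of \eqref{eq:crit}, the target class has probability $p_t=1-(K-1)s/K$. We define
\begin{equation}\label{eq:g}
\kappa_0=Kp_t=1+(K-1)(1-s),\qquad g=\frac{s\,a}{K(s-\delta)}=\frac{s\,a^2}{K^2c}.
\end{equation}
The number $\kappa_0$ is the condition number found by \citet{guo}. The number $g$ measures the curvature of the data term relative to the penalties. For cross-entropy, $g=a/K$.

\subsection{Theoretical Results}

All proofs are in the appendix. Let $v=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_L})^\top$ and
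\[
M(x)=2\Diag(\lambda_1,\dots,\lambda_L)+(x-1)\,vv^\top .
\]
Let $m_-(x)$ and $m_+(x)$ be the smallest and largest eigenvalues of $M(x)$. With $q=(\sqrt{g\lambda_L},\sqrt{s/K})^\top$, define
\[
B=\begin{pmatrix}M(g)&0\\0&\Diag(\lambda_L,\lambda_b)+qq^\top\end{pmatrix}+(1-s)\,uu^\top,
\qquad u=\begin{pmatrix}\sqrt{(K-2)g}\;v\\ q\end{pmatrix}.
\]
The following is our main result.

\begin{theorem}[Joint Hessian]\label{th:hess}
Let $a$ solve \eqref{eq:crit}, and put $r=d-K+1$. At every point of $\cO_a$, the Hessian $\nabla^2\cL$ is orthogonally similar to the direct sum of the following blocks.
\begin{center}
\begin{tabular}{ll}
\toprule
Block & Number of copies\\
\midrule
$0$ & $(L-1)\big[\binom{K-1}{2}+r(K-1)\big]$\\
$M(g)$ & $K(K-3)/2$\\
$M(\kappa_0g)$ & $1$\\
$B$ & $K-1$\\
$(1+g)\|v\|^2$ & $\binom{K-1}{2}$\\
$(1+g)\lambda_L$ & $(N-K)(K-2)$\\
$(1+\kappa_0g)\lambda_L$ & $N-K$\\
$\lambda_j+\lambda_{j+1}$, for $1\le j<L$ & $r(K-1)$\\
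$\lambda_j$, for $1<j<L$ & $r^2$\\
$\lambda_1$; \ $\lambda_L$; \ $\lambda_b$ & $d$; \ $r(N-K+1)$; \ $1$\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item[(i)] If $g<1-2/L$, the Hessian has a negative eigenvalue, so these points are strict saddles.
\item[(ii)] If $g>1-2/L$, the Hessian is positive semidefinite and its kernel is the tangent space of $\cO_a$. Its smallest positive eigenvalue and its largest eigenvalue are
\[
\mu=\min\{\lambda_*,\,m_-(g)\},\qquad
\bar\mu=\max\{(1+g)\|v\|^2,\ m_+(\kappa_0g),\ \|B\|_{\rm op}\}.
\]
\end{itemize}
\end{theorem}

If all penalties equal $\lambda$, then $\mu=\lambda\min\{1,\,Lg-L+2\}$. The proof also gives the spectrum for $K=2,3$, and it recovers the partial condition numbers $\kappa_0$. We write $\kappa=\bar\mu/\mu$ for the joint condition number.

\begin{corollary}[Effect of Smoothing]\label{cor:two}
Let $L=2$.
\begin{itemize}
\item[(i)] We have $\kappa\ge\kappa_0\max\{1,2g\}$. If $\lambda_1=\lambda_2$ and the bias is frozen at zero, then
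\[
\kappa=\max\{\kappa_0,\,1+1/g\}\cdot\max\{1,\,2g\}.
\]
\item[(ii)] Let the penalties be $\varepsilon$ times a fixed positive triple, and let $\varepsilon\to0$. Then $\kappa\asymp\log(1/\varepsilon)$ for $\delta=0$, and $\kappa\asymp1/\varepsilon$ for each fixed $\delta>0$. In both cases $\mu=\lambda_*$ for small $\varepsilon$.
\item[(iii)] Fix the penalties. Regard $a$ and $p_t$ as functions of $s$, and let $s^*\in(0,1)$ be the unique solution of $a\,p_t=1$. Then $\mu(\delta)$ is maximized at $\delta^*=\max\{0,s^*-s_0\}$. Some $\delta>0$ satisfies $\mu(\delta)>\mu(0)$ if and only if
\[
s_0<s^*\qquad\text{and}\qquad m_-\big(a(s_0)/K\big)<\lambda_* .
\]
In that case every $\delta\in(0,\delta^*]$ does.
\end{itemize}
\end{corollary}

For equal penalties, the second condition in (iii) is $K>2a(s_0)$, so the gain occurs when there are many classes. Take $s_0=1/K$, fix $\delta>0$ and let $K\to\infty$. Then $g\to\infty$ under smoothing, and
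\[
\frac{\mu(\delta)}{\mu(0)}\sim\frac{K}{4\log K},\qquad\text{whereas}\qquad\frac{\kappa_0(0)}{\kappa_0(\delta)}\to\frac1{1-\delta}.
\]
For a numerical example, take $N=50000$ and the penalties $(\lambda_1,\lambda_2,\lambda_b)=(10^{-3},10^{-6},10^{-2})$ used by \citet{guo}. With $K=100$, passing from $\delta=0$ to $\delta=0.05$ raises $\mu$ from $0.27\lambda_2$ to $0.40\lambda_2$, while $\kappa_0$ falls only from $93$ to $88$. With $K=10$, both losses have $\mu=\lambda_2$.

The same number $g$ also certifies global optimality.

\begin{theorem}[Global Optimizer]\label{th:global}
If $a$ solves \eqref{eq:crit} and $g>2(L-2)\max\{1,a\}$, then the set of global minimizers of \eqref{eq:obj} is $\cO_a$.
\end{theorem}

For $L=2$ the condition always holds, which recovers the nonzero minimizers in Theorem 4.1 of \citet{guo}. For $L\ge3$ it is within a factor $2L\max\{1,a\}$ of the necessary condition $g\ge1-2/L$. Here $a\le\log(K/\delta)$, since $s>\delta$.

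\begin{corollary}[Smoothing Restores Deep Collapse]\label{cor:deep}
Let $L\ge3$ and $\xi=\bar\lambda n^{1/L}$.
\begin{itemize}
\item[(i)] If $\delta=0$ and $\xi>\frac K3e^{-K/3}$, every collapsed critical point is a strict saddle.
\item[(ii)] If $0<\delta\le\frac12$ and $\xi\le\delta/(2LK^2)$, the set of global minimizers is $\cO_a$ for some $a>1$.
\end{itemize}
\end{corollary}

Under cross-entropy, collapse can thus be stable only if the weight decay is exponentially small in $K$. Under smoothing, polynomially small weight decay makes it globally optimal. For $K=100$, $L=3$ and $\delta=0.1$, both conditions on $\xi$ hold throughout $[10^{-12},10^{-6}]$.

We next turn eigenvalues into rates. Let $\theta_{t+1}=\Phi(\theta_t)$, where $\Phi$ is one of two maps:
\begin{itemize}
\item the time-one map of the gradient flow $\dot\theta=-\nabla\cL$, for which we set $\rho=e^{-\mu}$;
\item a gradient step $\theta-\eta\nabla\cL(\theta)$, where $0<\eta<2/\bar\mu$ and $1/\eta$ is not an eigenvalue in Theorem~\ref{th:hess}, for which we set $\rho=\max\{1-\eta\mu,\ \eta\bar\mu-1\}$.
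\end{itemize}
The \emph{basin} is the set of $\theta_0$ for which $\dist(\theta_t,\cO_a)\to0$.

\begin{theorem}[Exact Rate]\label{th:rate}
Let $a$ solve \eqref{eq:crit} with $g>1-2/L$.
\begin{itemize}
\item[(i)] The basin is an open neighborhood of $\cO_a$. For almost every $\theta_0$ in it, as $t\to\infty$,
\[
\dist(\theta_t,\cO_a)\asymp\rho^t,\qquad \cL(\theta_t)-\cL(\cO_a)\asymp\rho^{2t}.
\]
\item[(ii)] Let $L=2$. For gradient flow, the basin contains almost every $\theta_0$. For gradient descent, it contains almost every point of any given ball, provided $\eta$ is small enough for that ball.
\item[(iii)] Let $L=2$ and $m_-(g)<\lambda_*$, and use gradient flow or $\eta<1/\bar\mu$. Then $NC_2(\theta_t)\asymp\rho^t$ for almost every $\theta_0$ in the basin.
\end{itemize}
\end{theorem}

At a common small step size, Corollary~\ref{cor:two}(iii) therefore decides whether smoothing can improve the asymptotic rate. If the step size is tuned separately for each loss, the infimum of $\rho$ is $(\kappa-1)/(\kappa+1)$. By Corollary~\ref{cor:two}(ii), cross-entropy then has the better local rate under weak weight decay.

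Under weak weight decay the two gradient flows have the same asymptotic rate $\lambda_*$. They differ in how fast they fit the data.

\begin{theorem}[Weak Weight Decay]\label{th:weak}
Let $L=2$, and let the penalties be $\varepsilon$ times a fixed positive triple. Run gradient flow from $\theta_0=(W_0,H_0,b_0)$. The constants $C,\varepsilon_0>0$ below may depend on $\theta_0$, and the bounds hold for all $t\ge0$ and all $\varepsilon\in(0,\varepsilon_0]$.
\begin{itemize}
\item[(i)] Let $\delta>0$. Put $a_\delta=\log(K/\delta-K+1)$, $\zeta=\|H_0\|_{\rm op}^2$ and
\[
\gamma=\frac{\delta}{2KN}\Big(\sqrt{\zeta^2+4na_\delta^2}-\zeta\Big).
\]
For almost every $\theta_0$,
\[
\|Z(t)-a_\delta\Pi Y\|+NC_2(t)\le C(e^{-\gamma t}+\varepsilon),\qquad
\cL(\theta_t)-\min\cL\le C(e^{-2\gamma t}+\varepsilon).
\]
\item[(ii)] Let $\delta=0$. For every $\theta_0$,
\[
\cL(\theta_t)-\min\cL\ge C^{-1}(1+t)^{-2}-C\varepsilon\log(1/\varepsilon).
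\]
\end{itemize}
\end{theorem}

To reach a small excess loss $\tau\gg\varepsilon\log(1/\varepsilon)$, label smoothing thus needs time $O(\log(1/\tau))$, and cross-entropy needs time $\Omega(\tau^{-1/2})$. A fast fitting phase followed by a slow drift is a general feature of small weight decay \citep{boursier}. For the UFM, part (i) adds convergence from almost every initialization, an explicit exponent and a bound valid at all times.

\section{Discussion}

The effect of label smoothing is controlled mainly by the curvature ratio $g$, which cancels from the partial condition number $Kp_t$. Raising $g$ above $1-2/L$ makes collapse stable. Raising it further accelerates convergence, until the smallest penalty becomes the bottleneck. Once $g>2(L-2)\max\{1,a\}$, collapse is globally optimal.

Our results concern balanced classes, free features and linear layers, and we report no experiments. The prefactors in Theorems~\ref{th:rate} and~\ref{th:weak} are not explicit, and we do not claim that the exponent in Theorem~\ref{th:weak}(ii) is optimal. We also leave open the exact threshold for global optimality when $L\ge3$.

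\appendix

\section{Basics}

Write $G=\nabla f(Z)$. Its columns lie in $V$, so $G=\Pi G$. For $t\ge0$ let $h(t)=t^2/(1+t)$. This function is increasing and convex. The function $x\mapsto h(\sqrt x)$ is concave, because $h'(t)/t=(2+t)/(1+t)^2$ is decreasing.

The second bound in the next lemma follows the self-concordance argument of \citet{bach}.

\begin{lemma}\label{lm:soft}
Let $\ell$ be the loss of one sample of class $k$. For $z=a\Pi e_k$ and $x\in V$,
\[
\nabla^2\ell(z)[x,x]=\frac sK\big(\|x\|^2+K(1-s)x_k^2\big),\qquad
\ell(z+x)\ge\ell(z)+\langle\nabla\ell(z),x\rangle+\frac{s}{2K}h(\|x\|).
\]
\end{lemma}

\begin{proof}
The form $\nabla^2\ell[x,x]$ is the variance of the entries of $x$ under the softmax distribution. At $z$ it equals $\frac sK\|x\|^2+(1-s)x_k^2-(1-s)^2x_k^2$, which proves the identity.

Let $\beta=2\|x\|>0$. At $z+tx$ every probability is at least $\frac sKe^{-t\beta}$, so the variance is at least $\frac sKe^{-t\beta}\|x\|^2$. The inequality follows from Taylor's formula and
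\[
\int_0^1(1-t)e^{-t\beta}\,dt=\frac{e^{-\beta}-1+\beta}{\beta^2}\ge\frac1{2+\beta}.
\]
The last step is equivalent to $(2+\beta)e^{-\beta}-2+\beta\ge0$. The left side vanishes at $0$ and has derivative $1-(1+\beta)e^{-\beta}\ge0$.
\end{proof}

The next lemma is the argument of \citet{zhu} and \citet{zhou}. We include it to cover $d=K$ and zero penalties.

\begin{lemma}\label{lm:saddle}
Let $L=2$, with the penalties all positive or all zero. A critical point with positive semidefinite Hessian is a global minimizer. If the penalties are zero, it has $G=0$.
\end{lemma}

\begin{proof}
Since $d\ge K$, there is a unit vector $w$ with $\Pi W^\top w=0$. Along $\Delta W=wx^\top$, $\Delta H=wy^\top$, the Hessian form equals
\[
\nabla^2f[xw^\top H,\,xw^\top H]+2x^\top Gy+\lambda_1\|x\|^2+\lambda_2\|y\|^2 .
\]
With zero penalties this is affine in $y$ and nonnegative. Hence $G=0$, and $Z$ minimizes the convex function $f$.

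With positive penalties, $\lambda_2H=-W\Pi G$ gives $w^\top H=0$, and so $\|G\|_{\rm op}\le\sqrt{\lambda_1\lambda_2}$. Replace $f$ in \eqref{eq:obj} by its tangent plane at $Z$. By the bound on $G$, the result is a convex quadratic function of $\theta$. It lies below $\cL$ and agrees with $\cL$ to first order at the critical point. That point therefore minimizes both functions.
\end{proof}

We also use three standard facts.
\begin{itemize}
\item[(F1)] Let $\cL$ be real analytic, $\mathcal C$ compact and $l\in\R$. There are $C>0$ and $\vartheta\in(0,1)$ such that $|\cL-l|^\vartheta\le C\|\nabla\cL\|$ at all points of $\mathcal C$ where $|\cL-l|$ is small enough (the \L ojasiewicz inequality). Every bounded gradient flow trajectory converges to a critical point. So does every bounded gradient descent sequence along which each step decreases $\cL$ by at least $\frac\eta2\|\nabla\cL\|^2$ \citep{absil}.
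\item[(F2)] Let $\Phi$ be a smooth map under which preimages of null sets are null. Only a null set of points converges to fixed points at which $D\Phi$ is invertible and has an eigenvalue of modulus greater than one. This is the center-stable manifold argument of \citet{lee}, which uses invertibility away from the fixed points only to pull back null sets.
\item[(F3)] The vector $(|\sigma_i(A)-\sigma_i(A')|)_i$ is weakly majorized by the singular values of $A-A'$ (Mirsky). The diagonal of a symmetric matrix is majorized by its eigenvalues (Schur). See \citet{bhatia}.
\end{itemize}
Finally, since $\cL\ge0$, gradient flow satisfies $\int\|\dot\theta\|^2\le\cL(\theta_0)$, and hence
\begin{equation}\label{eq:growth}
\|\theta_t-\theta_0\|\le\sqrt{t\,\cL(\theta_0)}.
\end{equation}
The flow thus exists for all $t\ge0$, and its time-one map is a local diffeomorphism.

\section{Proof of Theorem~\ref{th:hess}}

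We rescale each factor by the square root of its penalty and then split the Hessian form into independent blocks.

\medskip\noindent\textbf{Coordinates.}
Split $\R^K=V\oplus\R\one$, each hidden space as $V\oplus\R^r$, and $\R^N=E^\top V\oplus\R^{N-K+1}$. These orthogonal splittings can be chosen so that, at the given point,
\[
\sqrt{\lambda_j}X_j=\sqrt c\begin{pmatrix}I_V&0\\0&0\end{pmatrix},\qquad
G=-\frac c\sigma\begin{pmatrix}I_V&0\\0&0\end{pmatrix}.
\]
Write a perturbation as
\[
\sqrt{\lambda_j}\,\Delta X_j=\begin{pmatrix}A_j&R_j\\R'_j&F_j\end{pmatrix},\qquad A_j=S_j+T_j,
\]
with $S_j$ symmetric and $T_j$ antisymmetric. We identify maps on $V$ with $K\times K$ matrices $A$ satisfying $A=\Pi A\Pi$. Put $S=\sum_jS_j$ and $T=\sum_jT_j$.

The first-order change of the centered logits is
\[
\Delta Z=\frac{\sigma}{\sqrt c}\,\big(\,S+T\ \big|\ R_L\,\big)+\Pi\,\Delta b\,\one^\top .
\]
The upper left block of the second-order change is
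\[
\frac\sigma c\Big(\sum_{i<j}A_iA_j+\sum_{j<L}R_jR'_{j+1}\Big).
\]
The Hessian form $Q$ is the sum of $Q_f=\nabla^2f[\Delta Z,\Delta Z]$, twice the inner product of $G$ with the second-order change, and the penalty terms. Since $\tr(A_iA_j)=\langle S_i,S_j\rangle-\langle T_i,T_j\rangle$, we obtain
\begin{equation}\label{eq:Q}
\begin{aligned}
Q={}&Q_f+2\sum_j\|S_j\|^2-\|S\|^2+\|T\|^2+\sum_{j<L}\|R_j-(R'_{j+1})^\top\|^2\\
&+\|R'_1\|^2+\|R_L\|^2+\sum_j\|F_j\|^2+\lambda_b\|\Delta b\|^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{The data term.}
The complement of $E^\top V$ has an orthonormal basis consisting of $\one/\sqrt N$ and, for each class $k$, of $n-1$ mean-zero vectors supported on that class. Let $\chi\in V$ and $w_{ki}\in V$ be the corresponding columns of $R_L$. Put
\[
x=\chi+\frac{\sqrt{cN}}{\sigma}\,\Pi\Delta b .
\]
The part of $\Delta Z$ that is constant on classes is $\frac\sigma{\sqrt c}(S+T+x\one^\top/\sqrt K)E$. All samples in a class have the same logit Hessian, so $Q_f$ has no cross terms involving the $w_{ki}$.

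By \eqref{eq:g}, $\frac{s\sigma^2}{KNc}=g$. In particular $\sqrt g\,x=\sqrt g\,\chi+\sqrt{s/K}\,\Pi\Delta b$. Lemma~\ref{lm:soft} and $\diag T=0$ give
\begin{equation}\label{eq:Qf}
\begin{aligned}
Q_f/g={}&\|S\|^2+\|T\|^2+\|x\|^2+(1-s)\big\|\sqrt K\diag S+x\big\|^2\\
&+\sum_{k,i}\Big(\|w_{ki}\|^2+K(1-s)\langle w_{ki},\Pi e_k\rangle^2\Big).
\end{aligned}
\end{equation}

For any $y\in\R^K$ we have $\langle\Pi\Diag(y)\Pi,S\rangle=\langle y,\diag S\rangle$. For $y\in V$ we also have $\diag(\Pi\Diag(y)\Pi)=(1-2/K)y$. It follows that
\[
S_j=\frac{\alpha_j\,\Pi}{\sqrt{K-1}}+\sqrt{\frac K{K-2}}\;\Pi\Diag(y_j)\Pi+S_j^\circ,
\qquad y_j\in V,\quad\diag S_j^\circ=0,
\]
is an orthogonal decomposition, with $\|S_j\|^2=\alpha_j^2+\|y_j\|^2+\|S_j^\circ\|^2$. The last component ranges over a space of dimension $\binom K2-K=K(K-3)/2$. Writing $\alpha,y,S^\circ$ for the sums over $j$, we get
\[
\big\|\sqrt K\diag S+x\big\|^2=(K-1)\alpha^2+\big\|\sqrt{K-2}\,y+x\big\|^2 .
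\]

\medskip\noindent\textbf{The blocks.}
Substitute into \eqref{eq:Q}, and recall that each variable from factor $j$ is $\sqrt{\lambda_j}$ times a Euclidean coordinate. The form splits as follows.
\begin{itemize}
\item The $S_j^\circ$ contribute $2\sum\|S_j^\circ\|^2+(g-1)\|S^\circ\|^2$. This gives the copies of $M(g)$.
\item The $\alpha_j$ contribute $2\sum\alpha_j^2+(\kappa_0g-1)\alpha^2$. This gives $M(\kappa_0g)$.
\item The variables $y_j,\chi,\Pi\Delta b$ give $K-1$ copies of $B$, since they contribute
\[
2\sum\|y_j\|^2+(g-1)\|y\|^2+\|\chi\|^2+\lambda_b\|\Pi\Delta b\|^2+g\|x\|^2+g(1-s)\big\|\sqrt{K-2}\,y+x\big\|^2 .
\]
\item The $T_j$ contribute $(1+g)\|T\|^2$. This gives $\binom{K-1}2$ copies of $(1+g)vv^\top$, each with one eigenvalue $(1+g)\|v\|^2$ and $L-1$ zeros.
\item Each $w_{ki}$ gives $(1+\kappa_0g)\lambda_L$ along $\Pi e_k$, and $(1+g)\lambda_L$ in the other $K-2$ directions.
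\item Each of the $r(K-1)$ entries of $R_j-(R'_{j+1})^\top$ gives the eigenvalues $0$ and $\lambda_j+\lambda_{j+1}$.
\item The remaining variables $R'_1$, $F_j$ and $\one^\top\Delta b$ appear only in their own penalties. They give the last two rows of the table.
\end{itemize}

\medskip\noindent\textbf{Signs and extreme eigenvalues.}
The matrix $M(g)$ is congruent to $2I+(g-1)\one\one^\top$, whose eigenvalues are $2$ and $Lg-L+2$. Since $K\ge4$, the block $M(g)$ occurs, and (i) follows.

For (ii), note that
\begin{equation}\label{eq:order}
M(\kappa_0g)\succeq M(g)\succ0,\qquad B\succeq M(g)\oplus\Diag(\lambda_L,\lambda_b).
\end{equation}
This gives the formula for $\mu$ and shows that the only zero eigenvalues are those in the first row of the table. With $U_0$ fixed, $\cO_a$ is parametrized by $L-1$ Stiefel manifolds, each of dimension $\binom{K-1}2+r(K-1)$. Its tangent space lies in the kernel because $\cO_a$ consists of critical points. The dimensions agree, so the two spaces coincide.

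The formula for $\bar\mu$ follows from the table, since $(1+\kappa_0g)\lambda_L$ is a diagonal entry of $M(\kappa_0g)$ and $\lambda_b$ is at most a diagonal entry of $B$. \qed

\medskip
If only one factor is perturbed, the nonzero eigenvalues of \eqref{eq:Qf} range from $1$ to $\kappa_0$. This is Theorem 4.2 of \citet{guo}. For $K=3$ the table holds as written. For $K=2$ the variables $y_j$ and $S_j^\circ$ are absent, so one deletes the block $M(g)$ and the first $L$ rows and columns of $B$.

\subsection{Proof of Corollary~\ref{cor:two}}

(i) For $L=2$ we have $M(x)=x\,vv^\top+v'v'^\top$ with $v'=(\sqrt{\lambda_1},-\sqrt{\lambda_2})^\top$. Hence $\bar\mu\ge\kappa_0g\|v\|^2$. Testing $M(g)$ on a vector orthogonal to $v'$ gives $\mu\le g\|v\|^2$. Also $\mu\le\lambda_*\le\|v\|^2/2$. This proves the inequality.

Now let $\lambda_1=\lambda_2=\lambda$, and measure eigenvalues in units of $\lambda$. The matrix $M(x)$ has eigenvalues $2$ and $2x$. Freezing the bias removes the block $\lambda_b$ and the last row and column of $B$. The smallest positive eigenvalue is then $\min\{1,2g\}$.

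Put $\beta=(\kappa_0-1)g$. Outside $B$, the largest eigenvalue is
\[
\nu=2\max\{\kappa_0g,\,1+g\}=2g+2\max\{\beta,1\}.
\]
What remains of $B$ splits into the eigenvalue $2$ and the block
\[
\Diag(2g,1+g)+\frac{\beta}{K-1}\,ww^\top,\qquad w=\big(\sqrt{2(K-2)},\,1\big)^\top .
\]
By Cauchy--Schwarz, $ww^\top\preceq(K-1)\Diag(2,1)$. The block is therefore at most $\Diag(2g+2\beta,\,1+g+\beta)\preceq\nu I$. Thus $\kappa=\nu/\min\{1,2g\}$, which is the stated formula.

(ii) We have $s_0\asymp\varepsilon$. By \eqref{eq:g}, $g\asymp\log(1/\varepsilon)$ if $\delta=0$, and $g\asymp1/\varepsilon$ if $\delta>0$. Once $g\ge1$, we have $M(g)\succeq2\lambda_*I$, so $\mu=\lambda_*$. All entries of all blocks are $O(\varepsilon g+s)=O(\varepsilon g)$. Together with (i), this gives $\kappa\asymp g$.

(iii) We have $g=\psi(\delta+s_0)/(Ks_0)$, where $\psi(s)=s\,a(s)$ and $a(s)=\log(K/s-K+1)$. The derivative $\psi'=a-1/p_t$ decreases strictly from $+\infty$ to $-K$ on $(0,1)$. So $\psi$ increases up to $s^*$ and decreases afterwards.

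The function $m_-$ is nondecreasing. Moreover, the definition of $M$ shows that, for a unit vector $w$,
\begin{equation}\label{eq:vw}
w^\top M(x)w<\lambda_*\quad\Longrightarrow\quad v^\top w\ne0 .
\end{equation}
Hence $m_-$ is strictly increasing while it is below $\lambda_*$. The claims now follow from $\mu=\min\{\lambda_*,m_-(g)\}$. \qed

\section{Proof of Theorem~\ref{th:global}}

At a critical point, the penalty is a concave function of the singular values of the product. We show that the convexity of the data term outweighs this concavity. Let $\theta$ be a global minimizer, which exists by coercivity, and put $P=X_1\cdots X_L$ and $p=2/L$.

\medskip\noindent\textbf{The penalty.}
Stationarity reads
\[
\lambda_jX_j=-(X_1\cdots X_{j-1})^\top G\,(X_{j+1}\cdots X_L)^\top .
\]
It implies $\one^\top X_1=0$ and the usual balance relations $\lambda_jX_j^\top X_j=\lambda_{j+1}X_{j+1}X_{j+1}^\top$. So there are compact singular value decompositions
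\begin{equation}\label{eq:svd}
\sqrt{\lambda_j}X_j=U_{j-1}\Sigma U_j^\top
\end{equation}
with a common $\Sigma$. The penalty on the factors is therefore $(\bar\lambda/p)\sum_i\sigma_i(P)^p$.

For $i\le K-1$, put $t_i=\sigma_i(\bar Z\Pi)/a-1\ge-1$. Since $\bar Z\Pi=PE^\top\Pi/\sqrt n$, we have $\sigma_i(P)\ge\sigma\,(1+t_i)$. The penalty on the factors is thus at least $(c/p)\sum_i(1+t_i)^p$. On $\cO_a$ it equals $(c/p)(K-1)$.

\medskip\noindent\textbf{The data term.}
Let $D=\bar Z-a\Pi$, with columns $D_k\in V$. Jensen's inequality within each class, Lemma~\ref{lm:soft} and \eqref{eq:g} give
\[
f(Z)\ge f(\bar ZY)\ge f(a\Pi Y)-\frac ca\tr(D\Pi)+\frac{cg}{2a^2}\sum_kh(\|D_k\|).
\]
The trace of $\bar Z\Pi$ is at most its nuclear norm, so $\tr(D\Pi)\le a\sum_it_i$. With $\varphi(t)=\big(1+pt-(1+t)^p\big)/p$, we obtain
\begin{equation}\label{eq:gap}
\cL(\theta)-\cL(\cO_a)\ge\frac{cg}{2a^2}\sum_kh(\|D_k\|)-c\sum_i\varphi(t_i)+\frac{\lambda_b}2\|b\|^2 .
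\end{equation}

\medskip\noindent\textbf{Comparison of the two sums.}
We claim that $\varphi(t)\le(L-2)h(|t|)$ for $t\ge-1$. If $L=2$, then $\varphi=0$. If $L\ge3$, the weighted geometric--harmonic mean inequality gives $(1+t)^p\ge(1+t)/(1+(1-p)t)$, so
\[
\varphi(t)\le\frac{(1-p)t^2}{1+(1-p)t}.
\]
For $t\ge0$ this is at most $h(t)$. For $-1\le t\le0$ it is at most $\frac{L-2}2t^2\le(L-2)h(|t|)$. This proves the claim.

Next, (F3) gives
\[
\sum_ih(|t_i|)\le\sum_ih\big(\sigma_i(D)/a\big)\le\sum_kh\big(\|D_k\|/a\big)\le\frac{\max\{1,a\}}{a^2}\sum_kh(\|D_k\|).
\]
The first step applies Mirsky's theorem to $\bar Z\Pi$ and $a\Pi$, and uses $\sigma_i(D\Pi)\le\sigma_i(D)$. The second applies Schur's theorem to $D^\top D$, and uses the concavity of $h(\sqrt{\cdot}\,)$. The third uses $h(t/a)=t^2/(a(a+t))$. Substituting into \eqref{eq:gap},
\[
0\ge\cL(\theta)-\cL(\cO_a)\ge\frac c{a^2}\Big(\frac g2-(L-2)\max\{1,a\}\Big)\sum_kh(\|D_k\|)+\frac{\lambda_b}2\|b\|^2 .
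\]
Hence $D=0$, $b=0$, and Jensen's inequality above is an equality. The sample loss is strictly convex on $V$, so $P=Z=a\Pi Y$. By \eqref{eq:svd}, $\theta\in\cO_a$. Since $\cL$ is constant on $\cO_a$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:deep}}

Equation \eqref{eq:crit} can be written as $s-\delta=K\xi a^{2/L-1}$.

(i) Suppose that a solution has $g=a/K\ge1-2/L$. Then $a\ge K/3>1$, and
\[
\xi=\frac sK\,a^{1-2/L}\le ae^{-a}\le\frac K3e^{-K/3},
\]
contrary to the hypothesis. So Theorem~\ref{th:hess}(i) applies to every solution.

(ii) At $a=1$ we have $s-\delta>\frac23-\frac12>\frac1{48}\ge K\xi$. For large $a$ we have $s-\delta<0$. So there is a solution with $a>1$, and it satisfies $0<s-\delta\le K\xi$. Then $g/a>\delta/(K^2\xi)\ge2L$, and Theorem~\ref{th:global} applies. \qed

\section{Proof of Theorem~\ref{th:rate}}

The map $\Phi$ commutes with the group $O(d)^{L-1}$. Fix $\theta^*\in\cO_a$ and let $A=D\Phi(\theta^*)$. By Theorem~\ref{th:hess}, $A$ is symmetric and invertible. It is the identity on the tangent space of $\cO_a$ and has norm $\rho\in(0,1)$ on the normal space.

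Preimages of null sets under $\Phi$ are null. For the flow this holds because $\Phi$ is a local diffeomorphism. For gradient descent, $\det D\Phi$ is analytic and nonzero at $\theta^*$, so it vanishes only on a null set.

\medskip\noindent\textbf{Upper bound in (i).}
Let $\Delta_t=\dist(\theta_t,\cO_a)$. When $\Delta_t$ is small, Taylor expansion at the nearest point of $\cO_a$ gives
\[
\Delta_{t+1}\le(\rho+C\Delta_t)\Delta_t,\qquad\|\theta_{t+1}-\theta_t\|\le C\Delta_t,\qquad\cL(\theta_t)-\cL(\cO_a)\asymp\Delta_t^2 .
\]
So the basin contains a neighborhood of $\cO_a$ and is open. In the basin, $\Delta_t$ eventually decreases geometrically. Hence $\prod_t(1+C\Delta_t/\rho)<\infty$, and $\Delta_t=O(\rho^t)$. Summing the steps shows that $\theta_t$ has a limit $\theta_\infty\in\cO_a$, with $\|\theta_t-\theta_\infty\|\asymp\Delta_t$.

\medskip\noindent\textbf{Lower bound in (i).}
We use the classical invariant cone argument. Write a vector as $w=w'+w''$, where $w'$ lies in the eigenspaces of $A$ with eigenvalues of modulus at least $\rho$, and $w''$ lies in the others. The latter eigenvalues have modulus at most some $\rho'<\rho$. Choose a ball around $\theta^*$ on which $\|D\Phi-A\|_{\rm op}\le\epsilon<(\rho-\rho')/4$.

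Let $w_t$ be the difference of two trajectories that stay in this ball and converge to $\theta^*$. Then $\|w_{t+1}-Aw_t\|\le\epsilon_t\|w_t\|$, with $\epsilon_t\le\epsilon$ and $\sum_t\epsilon_t<\infty$. There are two cases.
\begin{itemize}
\item Suppose $\|w'_t\|>\|w''_t\|$ at some time. Then $\|w'_{t+1}\|\ge(\rho-2\epsilon_t)\|w'_t\|$ and $\|w''_{t+1}\|\le(\rho'+2\epsilon_t)\|w'_t\|$. The inequality therefore persists, and $\liminf_t\rho^{-t}\|w_t\|>0$.
\item Otherwise $\|w''_{t+1}\|\le(\rho'+2\epsilon)\|w''_t\|$ for all $t$, and $w_t=o(\rho^t)$.
\end{itemize}
Comparing with the constant trajectory, we see that $\|\theta_t-\theta^*\|$ is either $\asymp\rho^t$ or $o(\rho^t)$. Let $\mathcal S$ be the set of starting points of the second kind. The difference of any two of them satisfies $\|w'_0\|\le\|w''_0\|$. So $\mathcal S$ is a Lipschitz graph over a subset of a subspace whose codimension exceeds $\dim\cO_a$.

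Cover $\cO_a$ by finitely many charts. On each, choose group elements $O_\pi$, smooth in $\pi$, with $O_\pi\theta^*=\pi$. The set of points $O_\pi x$ with $x\in\mathcal S$ is a finite union of locally Lipschitz images of lower-dimensional sets, so it is null. A trajectory in the basin for which $\Delta_t\asymp\rho^t$ fails must eventually enter this set. Its starting point therefore lies in a countable union of null sets.

\medskip\noindent\textbf{Part (ii).}
Gradient flow trajectories are bounded by coercivity. For gradient descent, let $\mathcal C$ be a sublevel set containing the given ball. Take $\eta$ so small that $\eta\|\nabla\cL\|\le1$ on $\mathcal C$, and $\eta\|\nabla^2\cL\|_{\rm op}<1$ within distance one of $\mathcal C$. Each step then decreases $\cL$ by at least $\frac\eta2\|\nabla\cL\|^2$ and stays in $\mathcal C$, where $D\Phi$ is invertible.

In both cases the trajectory converges to a critical point, by (F1). By (F2), for almost every $\theta_0$ the Hessian there is positive semidefinite. By Lemma~\ref{lm:saddle} and Theorem~\ref{th:global}, the limit lies in $\cO_a$.

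\medskip\noindent\textbf{Part (iii).}
Here $\mu=m_-(g)<\lambda_*$. By \eqref{eq:vw}, $\mu$ is a simple eigenvalue of $M(g)$, with an eigenvector $w$ satisfying $v^\top w\ne0$. It follows that $\mu$ is not an eigenvalue of $M(\kappa_0g)$. By \eqref{eq:order}, an eigenvector of $B$ for $\mu$ would be a multiple of $(w,0)$ and orthogonal to $u$, which is impossible. So the $\mu$-eigenspace of the Hessian consists of the perturbations $\Delta X_j=w_jS^\circ$, where $S^\circ$ is a symmetric map on $V$ with zero diagonal. To first order, such a perturbation changes $\bar Z\Pi$ by a fixed nonzero multiple of $S^\circ$, and $S^\circ$ is orthogonal to $\Pi$.

Take a trajectory with $\Delta_t\asymp\rho^t$. After a rotation its limit is $\theta^*$, and $x_t=\theta_t-\theta^*$ satisfies $x_{t+1}=Ax_t+O(\rho^{2t})$. The tangential component of $x_t$ tends to zero with increments $O(\rho^{2t})$, so it is $O(\rho^{2t})$. The eigenvalues of $A$ other than $1$ and $\rho$ lie in $(0,\rho)$, so the corresponding components are $o(\rho^t)$. Thus $x_t$ is within $o(\rho^t)$ of the $\mu$-eigenspace, and $NC_2(\theta_t)\asymp\|x_t\|\asymp\rho^t$. \qed

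\section{Proof of Theorem~\ref{th:weak}}

The flow is
\[
\dot W=-HG^\top-\lambda_1W,\qquad\dot H=-WG-\lambda_2H,\qquad\dot b=-G\one-\lambda_bb .
\]
The triple $(W\Pi,H,\Pi b)$ solves the same system and has the same $Z$. The discarded components have nonincreasing norm, and contribute $O(\varepsilon)$ to $\cL$. In the estimates for part (i) we may therefore assume $W=W\Pi$ and $b=\Pi b$.

The matrix $\Gamma=HH^\top-WW^\top$ satisfies
\begin{equation}\label{eq:imb}
\Gamma(0)\preceq\zeta I,\qquad\dot\Gamma=2\lambda_1WW^\top-2\lambda_2HH^\top .
\end{equation}
Using this imbalance to bound singular values follows \citet{min}. Put
\[
\bar h=H\one/N,\qquad\tilde H=H-\bar h\one^\top,\qquad\bar z=Z\one/N=W^\top\bar h+b ,
\]
so that $W^\top\tilde H=Z-\bar z\one^\top$.

\medskip\noindent\textbf{The unregularized flow.}
Let $\delta>0$ and $Z_\delta=a_\delta\Pi Y$. On centered matrices, $f$ is coercive and is strongly convex on bounded sets. Its minimum is $f(Z_\delta)=0$. For $\varepsilon=0$ every trajectory is bounded, by Lemma~\ref{lm:bdd} below. By (F1), (F2) and Lemma~\ref{lm:saddle}, for almost every $\theta_0$ it converges to a point $\hat\theta$ with $Z=Z_\delta$. Fix such a $\theta_0$.

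\medskip\noindent\textbf{A differential inequality.}
Let $y=\sqrt{f(Z)}$. On bounded sets, $y\asymp\|Z-Z_\delta\|\asymp\|G\|$. Let $\omega$ be the least eigenvalue of $W^\top W$ on $V$, with unit eigenvector $x$. For $\theta$ in a bounded set,
\begin{equation}\label{eq:fdot}
\dot f\le-\|WG\|^2+C\varepsilon y\le-\omega\|G\|^2+C\varepsilon y,\qquad\|\dot\theta\|\le C(y+\varepsilon).
\end{equation}
Since $Z_\delta\one=0$, we have $\|W^\top\tilde H-Z_\delta\|\le\|Z-Z_\delta\|$. Also $\|Z_\delta^\top x\|=a_\delta\sqrt n$. For small $y$ it follows that
\begin{equation}\label{eq:omega}
(a_\delta\sqrt n-Cy)^2\le\|\tilde H^\top Wx\|^2\le\|H^\top Wx\|^2 .
\end{equation}
The right side is at most $\omega\|H\|^2$. So $\omega$ is bounded below on any bounded set where $y$ is small, and there
\begin{equation}\label{eq:ydot}
\dot y\le-c_1y+C\varepsilon
\end{equation}
whenever $y>0$. The constants $c_1>0$ and $C$ depend on the set but not on $\varepsilon$.

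\medskip\noindent\textbf{Control at all times.}
Take a ball $\mathcal B$ around $\hat\theta$ on which \eqref{eq:ydot} holds. Given $\varrho>0$, choose $T$ such that the unregularized flow is within $\varrho$ of $\hat\theta$ at time $T$. By continuous dependence on $\varepsilon$, for small $\varepsilon$ the regularized flow is uniformly bounded on $[0,T]$ and is within $2\varrho$ of $\hat\theta$ at time $T$. While it stays in $\mathcal B$,
\begin{equation}\label{eq:crude}
y(t)\le C\varrho\,e^{-c_1(t-T)}+C\varepsilon ,
\end{equation}
with $C$ independent of $\varrho$. Put $T_1=T+c_1^{-1}\log(1/\varepsilon)$. By \eqref{eq:fdot}, the path length from $T$ until $T_1$ or the first exit from $\mathcal B$ is at most $C\varrho+C\varepsilon\log(1/\varepsilon)$. Fix $\varrho$ small, and then $\varepsilon_0$ small. The trajectory then stays in $\mathcal B$ on $[T,T_1]$, and $y(T_1)\le C\varepsilon$.

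For $t\ge T_1$ we have $\cL(\theta_t)\le\cL(\theta_{T_1})\le C\varepsilon$. This forces $\|\theta_t\|\le C$ and $y\le C\sqrt\varepsilon$. Hence \eqref{eq:ydot} holds for all $t\ge T_1$, with new constants, and gives $y\le C\varepsilon$ there.

\medskip\noindent\textbf{The exponent.}
On $[T,T_1]$, \eqref{eq:imb} gives $HH^\top\preceq WW^\top+(\zeta+C\varepsilon t)I$. The right side of \eqref{eq:omega} is therefore at most $\omega^2+(\zeta+C\varepsilon t)\omega$, and so
\[
\omega\ge\tfrac12\Big(\sqrt{\zeta^2+4na_\delta^2}-\zeta\Big)-C(y+\varepsilon t).
\]
By Lemma~\ref{lm:soft}, $\nabla^2f(Z_\delta)\succeq\frac\delta{KN}I$ on centered matrices. Hence $\|G\|^2\ge(\frac{2\delta}{KN}-Cy)f$, and \eqref{eq:fdot} yields
\[
\dot y\le-\big(\gamma-C(y+\varepsilon t)\big)\,y+C\varepsilon .
\]
By \eqref{eq:crude}, $\int_T^{T_1}(y+\varepsilon t)\,dt$ is bounded uniformly in $\varepsilon$. Gr\"onwall's inequality gives $y\le C(e^{-\gamma t}+\varepsilon)$ on $[T,T_1]$. After enlarging $C$, this holds for all $t\ge0$. Part (i) follows, because $NC_2\le C\|Z-Z_\delta\|\le Cy$ and $0\le\min\cL\le\cL(\theta_t)\le y^2+C\varepsilon$.

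\medskip\noindent\textbf{Cross-entropy.}
For $\delta=0$, the inequality $1-x\le-\log x$, applied to the target probabilities, gives $\|G\|\le2f$. With \eqref{eq:growth}, we get
\[
\|\nabla\cL(\theta_t)\|\le C(1+\|\theta_t\|)(f+\varepsilon)\le C\sqrt{1+t}\,\big(\cL(\theta_t)+\varepsilon\big).
\]
Thus $\frac{d}{dt}(\cL+\varepsilon)^{-1}\le C(1+t)$, and so $\cL(\theta_t)+\varepsilon\ge C^{-1}(1+t)^{-2}$. A collapsed point of scale $a=\log(1/\varepsilon)$ shows that $\min\cL\le C\varepsilon\log(1/\varepsilon)$. This proves (ii). \qed

\subsection{Supporting Lemma}

Bounded logits and conservation of $\Gamma$ do not by themselves bound $\theta$, since a large bias could cancel a large feature mean. The following lemma rules this out.

\begin{lemma}\label{lm:bdd}
For $L=2$, $\delta>0$ and $\varepsilon=0$, every gradient flow trajectory is bounded.
\end{lemma}

\begin{proof}
The loss $f$ decreases to a limit $f_\infty$. So $Z$, $\bar z$ and $W^\top\tilde H$ are bounded. We may assume $f>f_\infty$ at all times, since otherwise the trajectory is stationary. Put
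\[
\Psi=\big(1+N\|\bar h\|^2+\|b\|^2\big)^{1/2}.
\]

Let $x$ be $\bar h$ or a column of $\tilde H$. Then $xx^\top\preceq HH^\top\preceq WW^\top+\zeta I$. This gives $\|x\|^4\le\|W^\top x\|^2+\zeta\|x\|^2$, and so $\|x\|^2\le\|W^\top x\|+\zeta$. Hence $\tilde H$ is bounded, and $\|\bar h\|^2\le\|\bar z-b\|+\zeta\le C\Psi$. Conservation of $\tr\Gamma$ then gives $\|W\|^2\le C\Psi$. It remains to bound $\Psi$.

Let $J=(I+WW^\top)^{1/2}$ and $\theta'=(J^{-1}W,\ J\tilde H,\ \bar z)$. This point has the same logits as $\theta$. It stays in a compact set, because $\|J^{-1}W\|_{\rm op}\le1$ and $\|J\tilde H\|^2=\|\tilde H\|^2+\|W^\top\tilde H\|^2$. The gradient there is
\[
\nabla\cL(\theta')=\Big(J\big(HG^\top-\bar h(G\one)^\top\big),\ J^{-1}WG,\ G\one\Big),
\]
so $\|\nabla\cL(\theta')\|\le C\Psi\|\dot\theta\|$. Applying (F1) at $\theta'$ gives $(f-f_\infty)^\vartheta\le C\Psi\|\dot\theta\|$ for large $t$. Since $\dot f=-\|\dot\theta\|^2$,
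\[
\frac{\|\dot\theta\|}{\Psi}\le-C\,\dot f\,(f-f_\infty)^{-\vartheta}.
\]
The right side is integrable in time, because $\vartheta<1$.

Finally, $N\dot{\bar h}=W\dot b$. Therefore $\Psi\dot\Psi=\langle W^\top\bar h+b,\dot b\rangle=\langle\bar z,\dot b\rangle$, and $|\dot\Psi|\le C\|\dot\theta\|/\Psi$ is integrable. So $\Psi$ is bounded.
\end{proof}

\end{document}
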